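# Saturation under Arbitrary Costs of the Fitted Values, for Gaussian Features and Periodic Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized representer theorem permits an arbitrary cost function and any strictly increasing function of the RKHS norm. We bound what this freedom can achieve in regression with Gaussian noise, when the cost depends only on the labels and the fitted values. The cost may be nonconvex, discontinuous, coupled across examples, and chosen with full knowledge of the distribution. For Gaussian features with polynomial eigenvalue decay, and any nonzero target in the range of the integral operator other than an eigenfunction, no such algorithm asymptotically improves on rescaled ridge regression, even by a constant factor. For Sobolev kernels on tori of dimension at least two, we obtain the saturation rate of ridge regression as a lower bound on a sequence of grid designs. Under the uniform design, we prove a polynomial loss in the RKHS norm for nondegenerate smooth targets.

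## 1 Introduction

Kimeldorf and Wahba [5] showed that least squares with a quadratic RKHS penalty, now called kernel ridge regression, is solved by a kernel expansion over the training patterns. Schölkopf, Herbrich, Smola and Williamson [14] reached the same conclusion for every cost function and every strictly increasing function of the norm, and proposed this as a guide to designing new algorithms. One reason to want new algorithms is that ridge regression *saturates*: beyond a certain smoothness of the target, its rate of convergence stops improving. We show that saturation persists throughout the generalized class, unless the cost is given direct access to the patterns.

The rest of this section fixes the setting and collects some tools. Section 2 contains two lower bounds, their proofs and examples. Section 3 describes what is left open.

### 1.1 Pattern-Blind Rules

Let $k$ be a real positive definite kernel on $\mathcal X$, with RKHS $H_k$ and norm $\|\cdot\|$. We observe

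$$y_i=f^*(x_i)+\xi_i,\qquad i=1,\dots,m, \tag{1}$$

where the $x_i\sim\rho$ and $\xi_i\sim N(0,\sigma^2)$ are all independent and $\sigma>0$. We write $X=(x_i)$, $y=(y_i)$ and $f(X)=(f(x_i))$. The norm and dot product of $L^2(\rho)$ carry the subscript $\rho$, and $T$ is the integral operator of $k$ on that space. Euclidean norms are written $|\cdot|$, and matrices carry the operator norm.

**Definition 1 (Pattern-blind rule)** *Let $c:\mathbb R^m\times\mathbb R^m\to\mathbb R\cup\{\infty\}$ be Borel, and let $g:[0,\infty)\to\mathbb R$ be strictly increasing. A measurable estimator $\hat f$ is a* pattern-blind rule *if, for almost every sample, it minimizes*

$$c(y,f(X))+g(\|f\|) \tag{2}$$

*over $H_k$, with a finite minimal value $W(X,y)$.*

Both $c$ and $g$ may depend on $m,k,\rho,\sigma$ and $f^*$. Apart from measurability, the only restriction relative to [14, Theorem 4] is that the $x_i$ enter $c$ only through the $f(x_i)$. The squared, $\varepsilon$-insensitive, hinge and kernel PCA costs of [14] all have this property. Remark 6 explains why it cannot be dropped.

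### 1.2 Comparing Samples with the Same Labels

The following observation is all that we will use about $c$ and $g$.

**Lemma 2 (Comparison)** *Let $f$ minimize (2) on $(X,y)$. If some $f'\in H_k$ satisfies $f'(X')=f(X)$ and $\|f'\|<\|f\|$, then $W(X',y)<W(X,y)$.*

Indeed, $f'$ has the same cost on $(X',y)$ as $f$ has on $(X,y)$, and a smaller penalty.

We also need two published facts, in which $C$ is an absolute constant.

* *Concentration on the rotation group* [4; 8, Chapter 5]. If two measurable subsets of $SO(n)$, $n\ge3$, are at Hilbert–Schmidt distance at least $t$, then one of them has Haar probability at most $2\exp(-nt^2/C)$.
* *Sample covariances* [6]. If $\hat D$ is the empirical second moment operator of $m$ independent $N(0,D)$ vectors in a separable Hilbert space, and $\|D\|\le1$, then

$$\mathbb E\|\hat D-D\|\le C\left(\sqrt{\operatorname{tr}D/m}+\operatorname{tr}D/m\right). \tag{3}$$

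## 2 The Saturation Theorem

We begin with *Gaussian features*. Here $\mathcal X=\ell^2$, $k(x,x')=\langle x,x'\rangle$ and $\rho=N(0,\operatorname{diag}(\mu_j))$, where $\mu_1\ge\mu_2\ge\dots$ and $\mu_j\asymp j^{-\beta}$ for some $\beta>1$. The eigenfunctions $\psi_j(x)=x^{(j)}/\sqrt{\mu_j}$ of $T$ are independent standard normal variables. For $f=\sum_j\theta_j\psi_j$ we have $\|f\|_\rho=|\theta|$ and $\|f\|^2=\sum_j\theta_j^2/\mu_j$.

**Theorem 3 (Saturation for Gaussian Features)** *In this model, let $f^*=\sum_j\theta_j^*\psi_j$, where $\theta^*_j=\mu_jh_j$ and $h\in\ell^2$. Suppose that $f^*$ is neither zero nor an eigenfunction of $T$, so that $B:=\operatorname{dist}(h,\mathbb R\theta^*)>0$. Put*

$$r_m^2:=\min_{\lambda>0}\left[B^2\lambda^2+\frac{\sigma^2}{m}\sum_{j=1}^\infty\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2\right]\asymp m^{-2\beta/(2\beta+1)}. \tag{4}$$

*(a) For every $\varepsilon\in(0,1)$ there are $\kappa>0$, $m_0$ and events $\mathcal E_m$ with $\mathbb P(\mathcal E_m)\to1$ such that, for $m\ge m_0$, every pattern-blind rule satisfies*

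$$\mathbb P\left(\mathcal E_m\text{ and }\|\hat f-f^*\|_\rho^2\le(1-\varepsilon)r_m^2\right)\le\exp\left(-\kappa m^{1/(2\beta+1)}\right). \tag{5}$$

*(b) For suitable numbers $a_m\to1$ and $\lambda_m>0$, the rule with cost $\frac1m\sum_i(a_my_i-f(x_i))^2$ and penalty $\lambda_m\|f\|^2$ satisfies $\|\hat f-f^*\|_\rho^2/r_m^2\to1$ in probability.*

Thus the best algorithm in the whole class is, asymptotically, the quadratic one of [5] multiplied by a scalar. The bound is not an information-theoretic limit. If $f^*$ combines two eigenfunctions with different eigenvalues, least squares on finitely many features has squared error $O_P(1/m)$. Early stopped gradient descent also keeps improving with the smoothness of the target [16].

Saturation of quadratic regularization is classical in inverse problems [11]. The closest earlier result is that of Li, Zhang and Lin [7], who proved the lower bound $m^{-2\beta/(2\beta+1)}$ for kernel ridge regression. It was extended to vector outputs in [10], and [16] compares ridge regression with gradient descent instance by instance. These results allow more general designs than Theorem 3, but concern the squared loss only.

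Taheri, Pedarsani and Thrampoulidis [15] do optimize over the loss. They treat sums of convex losses with a quadratic penalty, for isotropic Gaussian features whose dimension is proportional to $m$. The converse representer theorems [1, 3] determine which regularizers are possible, but do not address accuracy. We know of no earlier saturation bound for unrestricted $c$ and $g$.

With no optimality equations available, we argue by symmetry. We move the patterns in a way that preserves the labels and the law of the sample. A sufficiently accurate solution could be carried along with a decrease in its norm, so $W$ would decrease, although its distribution cannot change. Comparisons like Lemma 2 are familiar from revealed preference and mechanism design [13]. Rotations have also been used for lower bounds in learning [12], where they preserve the regularizer. Ours are chosen to change it.

**Proof.** Put $\delta=m^{-\beta/(2\beta+1)}$. The sum in (4) is of order $\lambda^{-1/\beta}$ for $\lambda\le 1$, so $r_m$ and the minimizing $\lambda$ are both of order $\delta$. We prove (a) in five steps. Constants $C$ and $O(\cdot)$ terms may depend on the model and on $\varepsilon$. They do not depend on $m$, on the rule, or on the small number $\eta$ chosen at the end.

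*Step 1: Truncation.* Let $J=\lceil Lm\delta^2\rceil$, and let $r(\lambda)^2$ be the bracket in (4) with the sum restricted to $j\le J$. For a sufficiently large constant $L$ and all large $m$,

$$r(\lambda)^2\ge(1-\varepsilon/4)\,r_m^2\qquad\text{for all }\lambda\ge0. \tag{6}$$

To see this, choose a constant $L_0$ so that $J_0=\lceil L_0m\delta^2\rceil$ satisfies $\sigma^2J_0/(4m)\ge r_m^2$, and take $L\ge L_0$. For $\lambda\le\mu_{J_0}$, the first $J_0$ terms give (6). For $\lambda\ge\mu_{J_0}$, the omitted terms contribute at most a fixed multiple of $L_0^{2\beta}L^{1-2\beta}\delta^2$. This is below $\varepsilon r_m^2/4$ for large $L$.

Fix such an $L$, and note that $\mu_J\asymp\delta$. We call the first $J$ coordinates the *head* and the others the *tail*. Let $\vartheta$ be the head of $\theta^*$, and put

$$\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_J),\qquad Q(\theta)=\langle\theta,\Sigma^{-1}\theta\rangle .$$

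In Steps 2–5, $h$ denotes the head $\Sigma^{-1}\vartheta$.

*Step 2: An exact symmetry of the sample.* Let $Z=(\psi_j(x_i))_{i\le m,\,j\le J}$. Subtracting the tail of $f^*$ from the labels gives $\tilde y=Z\vartheta+\xi$. The pair $(Z,\tilde y)$ is independent of the tail features. Define

$$o=(Z^\top Z)^{-1}Z^\top\tilde y,\qquad u=o-\vartheta,\qquad M=I+uu^\top/\sigma^2 .$$

The least squares residual is orthogonal to the columns of $Z$, so the density of $(Z,\tilde y)$ is proportional to

$$\exp\left(-\tfrac12\operatorname{tr}(ZMZ^\top)-|\tilde y-Zo|^2/(2\sigma^2)\right). \tag{7}$$

Almost surely $o\ne0$. Let $O$ be the planar rotation taking the direction of $o$ to that of $M^{-1/2}o$, and put $P=M^{1/2}O$. Then $PP^\top=M$, the vector $Po$ is a multiple of $o$, and $\|P-I\|\le C|u|^2$ for small $u$. The group

$$\Gamma=\{PVP^{-1}:V\in SO(J),\ Vo=o\}$$

depends only on $o$ and is isomorphic to $SO(J-1)$. Its elements satisfy $Ro=o$, $RMR^\top=M$ and $\det R=1$.

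We claim that *replacing $Z$ by $ZR$, with $R$ drawn from the Haar probability on $\Gamma$, preserves the law of the sample*. The labels and the tail features are left unchanged.

Condition on the tail features and on $\tilde y$, and rotate $\mathbb R^m$ so that $\tilde y=|\tilde y|e_1$. Let $z^\top$ be the first row of $Z$, let $G$ consist of the other rows, and put $v=(G^\top G)^{-1}z$. Since $Z^\top Zv=(1+|Gv|^2)z$ and $Z^\top\tilde y=|\tilde y|z$,

$$o=\frac{|\tilde y|\,v}{1+|Gv|^2},\qquad dZ=\det(G^\top G)\,dG\,dv .$$

Now condition also on $v$ and on the value of $Gv$. This fixes $o$ and $\Gamma$. The matrix $G$ then ranges over an affine space, with density proportional to $\det(G^\top G)$ times (7).

The substitution $Z\mapsto ZR$ sends $(G,v)$ to $(GR,R^{-1}v)=(GR,v)$. It is thus an affine action of the compact group $\Gamma$ on that space, and so preserves Lebesgue measure there. It also preserves $\det(G^\top G)$ and (7). This proves the claim.

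The probability of any event is therefore the expectation of its Haar probability on the orbit of the sample. In Steps 3 and 4 we fix an orbit with

$$|u|\le2\sigma\sqrt L\,\delta. \tag{8}$$

At the point $ZR$ of the orbit, let $\theta(R)$ be the head of $\hat f$ and $W(R)$ the minimal value. For almost every orbit these are defined for almost every $R$, and we ignore the exceptions.

*Step 3: A fixed rotation rarely reduces the norm.* Let $\mathcal B=\{\theta\in\mathbb R^J:|\theta-\vartheta|\le r_m\}$. Points of $\mathcal B$ are within $O(\delta)$ of $o$. Since $\mu_J\asymp\delta$, the vector $\Sigma^{-1}\theta=h+\Sigma^{-1}(\theta-\vartheta)$ is $O(1)$ whenever $\theta-\vartheta=O(\delta)$. Hence, for matrices $U,U'$ of norm at most 2 that fix $o$,

$$|Q(U\theta)-Q(U'\theta)|\le C\delta\|U-U'\|\qquad(\theta\in\mathcal B). \tag{9}$$

Fix $\eta\in(0,1)$. For $V\in SO(J)$ with $Vo=o$, put

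$$\mathcal A(V)=\{R\in\Gamma:\ \theta(R)\in\mathcal B,\ \ Q(V\theta(R))\le Q(\theta(R))-\eta^2\delta\}.$$

We show that for large $m$,

$$\operatorname{Haar}(\mathcal A(V))\le4\exp(-J\eta^4/C). \tag{10}$$

Using a median of $W$ on $\mathcal A(V)$, choose subsets $\mathcal A_-$ and $\mathcal A_+$, each with at least half its measure, such that $W(R_-)\le W(R_+)$ whenever $R_\pm\in\mathcal A_\pm$. Let $U=PVP^{-1}\in\Gamma$, so that $\|U-V\|=O(\delta^2)$.

Suppose that $\|R_--R_+U\|\le\eta^2/C$ for some such pair, with $C$ sufficiently large. By (9), the vector $\theta'=R_+^{-1}R_-\theta(R_-)$ then satisfies $Q(\theta')<Q(\theta(R_-))$. Also $ZR_+\theta'=ZR_-\theta(R_-)$. Complete $\theta'$ with the tail of the solution at $R_-$. Lemma 2 gives $W(R_+)<W(R_-)$, a contradiction.

Hence $\mathcal A_-$ and $\mathcal A_+U$ are at distance at least $\eta^2/C$. Conjugation by $P$ changes distances by a bounded factor, and the Hilbert–Schmidt norm dominates the operator norm. Concentration on $SO(J-1)$ yields (10).

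*Step 4: Boundedly many rotations suffice.* Choose fixed indices $i<j$ with $\theta_i^*\theta_j^*\ne0$ and $\mu_i\ne\mu_j$. Let $p$ be a unit vector in $\operatorname{span}\{e_i,e_j\}$ orthogonal to $o$. The pairs $(h_i,h_j)$ and $(\theta^*_i,\theta^*_j)$ are not parallel, so by (8) we can choose the sign of $p$ to get $\langle p,h\rangle\ge1/C$ for large $m$.

For $\theta\in\mathcal B$, write $\nu=\Sigma^{-1}\theta$. Then $|\nu|\le C$, $\langle p,\nu\rangle=\langle p,h\rangle+O(\delta)$ and $\langle p,\theta\rangle=O(\delta)$. Thus

$$\lambda(\theta):=-\langle p,\theta\rangle/\langle p,\nu\rangle$$

satisfies $|\lambda(\theta)|\le C_1\delta$ for a constant $C_1$. This number will play the role of a ridge parameter.

Let $p'$ be a unit vector supported on the first $\max(j,4)$ coordinates and orthogonal to $o$, $p$ and $h$. The rotation $V_0=I-2pp^\top-2p'p'^\top$ fixes $o$. It changes $\theta$ by $O(\delta)$, and only in those coordinates. Therefore

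$$Q(V_0\theta)-Q(\theta)=2\langle h,V_0\theta-\theta\rangle+O(\delta^2)=4\lambda(\theta)\langle p,h\rangle^2+O(\delta^2). \tag{11}$$

Next, for $q\perp o$ with $|q|\le1$, and $|t|\le1$, let $V_{q,t}=\exp\big(t(pq^\top-qp^\top)\big)$. This rotation fixes $o$, and

$$V_{q,t}\theta-\theta=t\big(\langle q,\theta\rangle p-\langle p,\theta\rangle q\big)+O(t^2\delta).$$

Since $Q(V_{q,t}\theta-\theta)\le Ct^2\delta^2/\mu_J=O(t^2\delta)$, we obtain

$$Q(V_{q,t}\theta)-Q(\theta)=2t\langle p,\nu\rangle\langle q,\theta+\lambda(\theta)\nu\rangle+O(t^2\delta). \tag{12}$$

Let $\Lambda=\{l\eta\delta:l=0,\dots,\lceil C_1/\eta\rceil\}$. For $\lambda\in\Lambda$, put

$$D_\lambda=(I+\lambda\Sigma^{-1})^{-1},\qquad d_\lambda=\operatorname{dist}(\vartheta,\mathbb R D_\lambda o).$$

Choose a unit vector $w_\lambda\perp D_\lambda o$ with $\langle w_\lambda,\vartheta\rangle=d_\lambda$. Then $q_\lambda=D_\lambda w_\lambda$ is orthogonal to $o$, and $|q_\lambda|\le1$. Our test rotations are $V_0$ and the $V_{q_\lambda,\pm\eta}$ with $\lambda\in\Lambda$. They depend on the sample only through $o$, and their number does not depend on $m$.

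Suppose that $\theta=\theta(R)$ lies in $\mathcal B$, and that $R\notin\mathcal A(V)$ for every test rotation $V$. By (11), $\lambda(\theta)\ge-C\eta\delta$ for large $m$, so some $\lambda\in\Lambda$ is within $C\eta\delta$ of $\lambda(\theta)$. Applying (12) with $q=q_\lambda$ and both signs of $t=\pm\eta$ gives $|\langle q_\lambda,\theta+\lambda(\theta)\nu\rangle|\le C\eta\delta$. Hence

$$|\langle w_\lambda,\theta\rangle|=|\langle q_\lambda,\theta+\lambda\nu\rangle|\le C\eta\delta,$$

and consequently

$$|\theta-\vartheta|\ge\langle w_\lambda,\vartheta-\theta\rangle\ge\min_{\lambda\in\Lambda}d_\lambda-C\eta\delta. \tag{13}$$

*Step 5: Evaluating the distances.* We can write $u=\sigma(Z^\top Z)^{-1/2}\gamma$ with $\gamma\sim N(0,I_J)$. Since $J/m\to0$, (3) gives $u=\sigma\gamma/\sqrt m+o_P(\delta)$. In particular, (8) holds with probability tending to one.

For $\lambda\in\Lambda$, we have $D_\lambda\vartheta=\vartheta-\lambda D_\lambda h$, and $|D_\lambda h-h|\to0$ by dominated convergence. Therefore

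$$D_\lambda o-\vartheta=-\lambda h+\sigma D_\lambda\gamma/\sqrt m+o_P(\delta). \tag{14}$$

The distance $d_\lambda$ is the length of the component of (14) orthogonal to $\vartheta$, multiplied by $|\vartheta|/|D_\lambda o|=1+o_P(1)$. The corresponding component of $h$ has length tending to $B$. The dot products of $D_\lambda\gamma$ with $h$ and $\vartheta$ are $O_P(1)$, and $|D_\lambda\gamma|^2=\operatorname{tr}D_\lambda^2+O_P(\sqrt J)$. As $m^{-1/2}=o(\delta)$ and $\sqrt J/m=o(\delta^2)$, it follows that

$$d_\lambda^2=r(\lambda)^2+o_P(\delta^2).$$

Let $\mathcal E_m$ be the event that (8) holds and $d_\lambda^2\ge(1-\varepsilon/2)r_m^2$ for all $\lambda\in\Lambda$. It depends only on $o$, and by (6) its probability tends to one. Choose $\eta$ so small that, on $\mathcal E_m$, the right side of (13) exceeds $\sqrt{1-\varepsilon}\,r_m$.

Since $\|\hat f-f^*\|_\rho\ge|\theta-\vartheta|$, the event in (5) forces $R\in\mathcal A(V)$ for some test rotation $V$. Step 2, (10) and a union bound prove (a).

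*Proof of (b).* We return to infinite sequences. Let $\lambda$ minimize (4), and put $D=\operatorname{diag}(\mu_j/(\mu_j+\lambda))$, so that $\operatorname{tr}D=O(m\delta^2)$. Let $A=(\psi_j(x_i))_{ij}D^{1/2}$ and $E=A^\top A/m-D$. By (3), $\|E\|=o_P(1)$.

Ordinary ridge regression has coefficients $D^{1/2}w$, where $(I+E)w=A^\top y/m$. Equivalently,

$$(I+E)(w-D^{1/2}\theta^*)=A^\top\xi/m+\lambda ED^{1/2}h .$$

Here $A^\top\xi=|\xi|D^{1/2}\gamma$ for a standard normal sequence $\gamma$. The first term on the right is thus $O_P(\delta)$, and the second is $o_P(\delta)$. Hence

$$D^{1/2}w=\theta^*-\lambda h+\sigma D\gamma/\sqrt m+o_P(\delta).$$

Multiplying the labels by $a_m=1+\lambda\langle h,\theta^*\rangle/|\theta^*|^2$ multiplies the solution by $a_m$. This replaces $h$ in the last display by its component orthogonal to $\theta^*$. As in Step 5, the squared error is then $r_m^2+o_P(\delta^2)$. ■

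Kernels on low dimensional domains have no such rotation group. Local rearrangements of the patterns can take its place. Let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$, $s>d/2$, and

$$k(x,x')=\sum_{n\in\mathbb Z^d}(1+|n|^2)^{-s}\cos\langle n,x-x'\rangle . \tag{15}$$

This is the periodic Matérn kernel. Its RKHS is the Sobolev space $H^s$, and its eigenvalues under the uniform distribution decay with $\beta=2s/d$.

**Theorem 4 (Saturation for Sobolev Kernels)** *Let $k$ be given by (15), with $d\ge2$. In each of the following cases there is $\kappa>0$ such that, for all large $m$, every pattern-blind rule satisfies the stated bound with probability at least $1/4$.*

*(a) For the uniform distribution $\rho$ on a regular grid depending on $m$, and the target $f^*=(1-\delta_m)\cos x^{(1)}+(1+\delta_m)\cos(x^{(1)}+x^{(2)})$ with suitable $\delta_m\to0$,*

$$\|\hat f-f^*\|_\rho^2\ge\kappa\,m^{-4s/(4s+d)} . \tag{16}$$

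*(b) Let $\rho$ be uniform on $\mathcal X$. Let $f^*\in C^\infty$ be fixed, and suppose that the gradients of $f^*$ and $(1-\Delta)^sf^*$ are linearly independent at some point. Then, in the RKHS norm,*

$$\|\hat f-f^*\|^2\ge\kappa\,m^{-4s/(4s+d-1)} . \tag{17}$$

The exponent in (16) is again $2\beta/(2\beta+1)$, although the targets lie in a fixed two dimensional space. The condition in (b) holds, for instance, for $\cos x^{(1)}+\cos(x^{(1)}+x^{(2)})$. For the targets in (b), spectral cut-off achieves $\|\hat f-f^*\|^2=O_P(m^{-1+\varepsilon})$ for any given $\varepsilon>0$ [2]. The loss in (17) is therefore polynomial. We do not claim that its exponent is sharp.

Both parts rest on the following application of the Metropolis rule [9].

**Lemma 5 (Local moves)** *Let $E_1,\dots,E_J\subset\mathcal X$ be disjoint and measurable. Let $\Phi_j$ be an invertible $\rho$-preserving map that is the identity outside $E_j$ and satisfies*

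$$\|f^*\circ\Phi_j-f^*\|_\rho^2\le\sigma^2/(256m). \tag{18}$$

*For $\omega\in\{-1,0,1\}^J$, let $\Phi^\omega$ be the composition of the $\Phi_j^{\omega_j}$. Let $\mathcal G\subset H_k$ be measurable. Suppose that whenever $f\in\mathcal G$ and $\omega$ has at most $J/8$ zeros, $f\circ\Phi^\omega$ agrees on the support of $\rho$ with a function of RKHS norm less than $\|f\|$. Then every pattern-blind rule has $\mathbb P(\hat f\in\mathcal G)\le3/4$.*

**Proof.** For each $j$, choose a sign at random and propose to apply $\Phi_j^{\pm1}$ to all patterns in $E_j$, keeping the labels. Accept with probability equal to the minimum of 1 and the ratio of the new likelihood to the old one under (1).

Each update is reversible with respect to the law of the sample. The updates commute, since the $j$-th involves only the examples in $E_j$ and keeps them there. The original sample $(X,y)$ and the final sample $(\Phi^\omega(X),y)$ are therefore exchangeable. In particular, $W$ strictly decreases with probability at most $1/2$.

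Given the sign, the probability of rejecting the $j$-th proposal is the total variation distance between the laws of the sample under the targets $f^*$ and $f^*\circ\Phi_j^{\pm1}$. By Pinsker's inequality and (18), this is at most

$$\sqrt m\,\|f^*\circ\Phi_j-f^*\|_\rho/(2\sigma)\le1/32 .$$

By Markov's inequality, $\omega$ has more than $J/8$ zeros with probability at most $1/4$.

Otherwise, if $\hat f\in\mathcal G$, the hypothesis for $\hat f\circ\Phi^{-\omega}$ and Lemma 2 show that $W$ strictly decreases. Hence $\mathbb P(\hat f\in\mathcal G)\le1/2+1/4$. ■

**Proof of Theorem 4.** Below, $\kappa_0\in(0,1)$ is a sufficiently small constant, and $C$ depends on neither $m$ nor $\kappa_0$.

*(a)* Let $N=\lceil m^{1/(4s+d)}\rceil$ and $\delta=\delta_m=\kappa_0N^{-2s}$. Let $\rho$ be uniform on the $N^d$ points of $(2\pi/N)\mathbb Z^d$ in $\mathcal X$. The characters of the grid are eigenfunctions of $T$, with eigenvalues

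$$\sum_{l\in\mathbb Z^d}(1+|n+Nl|^2)^{-s}\ge N^{-2s}/C .$$

The least squared RKHS norm of an interpolant of a grid function $v$ is $Q(v)=\langle v,T^{-1}v\rangle_\rho\le CN^{2s}\|v\|_\rho^2$.

Write $f^*=f_0+\delta f_1$, where

$$f_0=\cos(x^{(1)}+x^{(2)})+\cos x^{(1)},\qquad f_1=\cos(x^{(1)}+x^{(2)})-\cos x^{(1)} .$$

For $N\ge3$ we have $\|f_1\|_\rho=1$. Moreover, $T^{-1}f_0=af_0+bf_1$, with $b\to(3^s-2^s)/2>0$ as $N\to\infty$.

Consider the involution of the grid that sends $(x^{(1)},x^{(2)})$ to $(x^{(1)}+x^{(2)},-x^{(2)})$ and keeps the other coordinates. It preserves $f_0$ and reverses the sign of $f_1$. Let the $E_j$ be its two-point orbits, and let $\Phi_j$ exchange the two points of $E_j$. The left side of (18) is at most $32\delta^2N^{-d}\le32\kappa_0^2/m$, so (18) holds.

Let $\omega$ have at most $J/8$ zeros, and let $S$ be the union of the exchanged orbits. The other two-point orbits have total mass at most $1/8$. Since $f_1^2\le4$, and $f_1$ vanishes at the fixed points, $\|f_1\mathbf 1_S\|_\rho^2\ge1/2$.

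If $\|f-f^*\|_\rho\le\delta/4$, then $v=f-f_0$ satisfies $\langle f_1\mathbf 1_S,v\rangle_\rho\ge\delta/4$ and $\|v\|_\rho\le5\delta/4$. Therefore

$$\begin{aligned}Q(f\circ\Phi^\omega)-Q(f)&=-4b\langle f_1\mathbf 1_S,v\rangle_\rho+Q(v\circ\Phi^\omega)-Q(v)\\&\le-b\delta+CN^{2s}\delta^2<0 .\end{aligned}$$

Since $Q(f)\le\|f\|^2$, Lemma 5 applies to $\mathcal G=\{f:\|f-f^*\|_\rho\le\delta/4\}$ and gives (16).

*(b)* Put $h=(1-\Delta)^sf^*$, so that the RKHS dot product of $f^*$ with any $v$ equals $\langle h,v\rangle_\rho$.

*Coordinates.* We first find coordinates $(t,w)$ on an open subset of $\mathcal X$, with $t$ near $0\in\mathbb R^{d-1}$ and $w\in\mathbb R/\mathbb Z$, such that

$$d\rho=dt\,dw,\qquad f^*=F(t),\qquad\partial_1F>0,\qquad h(0,\cdot)\text{ is not constant}. \tag{19}$$

For $d\ge3$, extend $(f^*,h)$ to a local coordinate system. Use polar coordinates on a small annulus in the second and third variables, with $w$ as the angle.

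For $d=2$, Sard's theorem lets us choose the point in the hypothesis on a regular level of $f^*$. Its component in that level is a circle, on which $h$ is not constant. The normalized gradient flow of $f^*$ provides a collar around this circle.

In both cases $f^*$ equals $t_1$ plus a constant, and $d\rho=\varrho(t,w)\,dt\,dw$ with $\varrho$ smooth and positive. Put $\bar\varrho(t)=\int_0^1\varrho\,dw$. Replace $w$ by $\bar\varrho^{-1}\int_0^w\varrho\,dw'$, and then $t_1$ by $\int_0^{t_1}\bar\varrho\,dt_1'$. This gives (19).

Choose $a$ such that $q(w)=h(0,w+a)-h(0,w)$ is not identically zero. Since $q$ has mean zero, it has a periodic primitive $p$. Also

$$\int h(0,w+a)q(w)\,dw=-\int h(0,w)q(w)\,dw=\tfrac12\int q^2>0 .$$

By continuity, for all $t$ in a fixed small ball $U$ around zero,

$$\partial_1F(t)\!\int\! h(t,w)q(w)\,dw\le-\frac1C,\qquad\partial_1F(t)\!\int\! h(t,w+a)q(w)\,dw\ge\frac1C . \tag{20}$$

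*The moves.* Let $\ell=m^{-1/(4s+d-1)}$ and $\delta=\kappa_0\ell^{2s}$, so that $\delta/\ell\to0$. Place $J\asymp\ell^{1-d}$ disjoint balls of radius $\ell$ in $U$, with centres $t_j$. Let $E_j$ be the product of the $j$-th ball with the circle.

Fix smooth functions $\chi,\tilde\chi$ with compact support in the open unit ball, such that $\chi\ge0$, $\chi\not\equiv0$, and $\tilde\chi=1$ on the support of $\chi$. Put $\chi_j(t)=\chi((t-t_j)/\ell)$, and define $\tilde\chi_j$ likewise. Let $\Psi_j^\tau$ be the flow of the divergence-free vector field

$$\chi_j(t)q(w)\,\partial_{t_1}-\partial_1\chi_j(t)p(w)\,\partial_w ,$$

and set

$$\Theta_j(t,w)=(t,\,w+a\tilde\chi_j(t)),\qquad\Phi_j=\Theta_j\circ\Psi_j^{\delta}.$$

These maps preserve $\rho$ and are the identity outside $E_j$. The functions

$$G_j^\pm:=f^*\circ\Psi_j^{\pm\delta}-f^*=\int_0^{\pm\delta}(\chi_jq\,\partial_1F)\circ\Psi_j^\tau\,d\tau=\pm\delta\chi_jq\,\partial_1F+O(\delta^2/\ell) \tag{21}$$

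vanish unless $t$ lies in the support of $\chi_j$, where $\Theta_j$ shifts $w$ by $a$. Since $f^*\circ\Theta_j=f^*$,

$$f^*\circ\Phi_j-f^*=G_j^+,\qquad f^*\circ\Phi_j^{-1}-f^*=G_j^-\circ\Theta_j^{-1}.$$

The left side of (18) is thus at most $C\delta^2\ell^{d-1}=C\kappa_0^2/m$, so (18) holds. By (20) and (21), *both* of these differences have $L^2(\rho)$ dot product at most $-\delta\ell^{d-1}/C$ with $h$, once $m$ is large. Hence, if $\omega$ has at most $J/8$ zeros,

$$\langle h,f^*\circ\Phi^\omega-f^*\rangle_\rho\le-\delta/C . \tag{22}$$

*Their effect on the norm.* In the variables $((t-t_j)/\ell,w)$, the map $\Theta_j$ is fixed, and $\Psi_j^\tau$ is the flow of a fixed smooth field for time $\tau/\ell$. Derivatives of order $n\ge1$ of $\Phi^\omega$ are therefore $O(\ell^{-n})$. By the integral formula in (21), derivatives of order $n\ge0$ of $f^*\circ\Phi^\omega-f^*$ are $O(\delta\ell^{-n})$.

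Composition with $\Phi^\omega$ is an isometry of $L^2$, and by the chain rule it has norm $O(\ell^{-n})$ on $H^n$. Interpolating between $L^2$ and $H^{\lceil s\rceil}$ gives

$$\|f^*\circ\Phi^\omega-f^*\|\le C\delta\ell^{-s},\qquad\|e\circ\Phi^\omega\|\le C\ell^{-s}\|e\|\quad(e\in H_k). \tag{23}$$

Now let $f=f^*+e$ with $\|e\|\le\kappa_0\delta$, and put $v=f\circ\Phi^\omega-f^*$. Using (22), (23) and $\|e\|_\rho\le\|e\|$, we get

$$\|f\circ\Phi^\omega\|^2-\|f\|^2\le2\langle h,v-e\rangle_\rho+\|v\|^2\le-\delta/C+C\kappa_0\delta+C\delta^2\ell^{-2s}.$$

As $\delta^2\ell^{-2s}=\kappa_0\delta$, this is negative for small $\kappa_0$. Lemma 5 with $\mathcal G=\{f:\|f-f^*\|\le\kappa_0\delta\}$ gives (17). ■

**Remark 6 (Blindness is necessary)** *Take any algorithm whose output is a kernel expansion over the training patterns, such as spectral cut-off or gradient descent started at zero. A cost that sees $X$ can be set to zero at the fitted values of that algorithm and to $\infty$ elsewhere. The algorithm then minimizes the regularized risk of [14], for every strictly increasing $g$. Our lower bounds show that its advantage cannot be reproduced by a cost of the labels and fitted values alone.*

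**Remark 7 (Sharpness on grids)** *Ridge regression with $\lambda=1/m$ attains the order in (16). Its error $e=\hat f-f^*$ satisfies $|e(X)|^2\le2\langle\xi,e(X)\rangle+\|f^*\|^2$, and $e(X)$ lies in a space of dimension at most $N^d$ determined by $X$. So $|e(X)|^2=O_P(N^d)$. With probability tending to one, every grid point is sampled at least $m/(2N^d)$ times, whence $\|e\|_\rho^2=O_P(N^d/m)=O_P(m^{-4s/(4s+d)})$.*

We close the section with three families of algorithms to which the bounds apply.

**Example 8 (SV regression and MAP estimates)** *Both theorems cover $\varepsilon$-insensitive regression without offset. They also cover the MAP estimates of [14, Example 9], including the Laplacian penalty $\lambda\|f\|$, whenever the likelihood involves only labels and fitted values. Theorem 3 covers SV regression with an unpenalized offset as well. Minimizing over the offset leaves a pattern-blind cost, and in that model constants are orthogonal to $H_k$ in $L^2(\rho)$.*

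**Example 9 (Coupled and nonconvex costs)** *Both theorems apply to global minimizers for trimmed least squares, the median of the squared residuals, and costs based on ranks. They also apply to hard constraints such as $|y-f(X)|^2\le m\sigma^2$.*

**Example 10 (Selecting the cost from the data)** *The event $\mathcal E_m$ in Theorem 3 is common to all rules. Fix any list of $\exp(o(m^{1/(2\beta+1)}))$ pattern-blind rules. By (5), with probability tending to one, all of them have squared error above $(1-\varepsilon)r_m^2$. The bound therefore survives any selection from the list, whether by cross-validation or by an oracle.*

## 3 Conclusion

The generalized representer theorem turns a very large class of objectives into finite dimensional problems. We have shown that its pattern-blind members inherit the saturation of the quadratic case. For Gaussian features and the smooth targets of Theorem 3, rescaled ridge regression is asymptotically optimal among them, including the constant. For periodic Sobolev kernels in dimension at least two, no choice of pattern-blind cost and increasing penalty removes saturation. To do better within this framework, the cost has to use the patterns themselves, for instance through the Gram matrix.

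Our $L^2$ bound for Sobolev kernels uses a design and a target that vary with the sample size, and our bound for the uniform design is in the RKHS norm. Whether (16) holds under the uniform design remains open, as does the case $d=1$.
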